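# Stability of logistic regression at the separability threshold: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesis stability measures how much the loss at a new example changes when one training example is deleted. Arsov, Pavlovski and Kocarev bounded it for logistic regression in terms of the smallest Hessian eigenvalue, and studied it on $m=20$ Gaussian examples in dimension $d=10$. That experiment lies exactly on Cover's separability threshold $m=2d$, where existing leave-one-out theory does not apply. We show that for their distribution, as $m=2d\to\infty$, the hypothesis stability is $(0.2697\ldots+o(1))\,m^{-1/3}$. This is polynomially worse than both the classical rate $1/m$ and the usual high-dimensional rate $m^{-1/2}$. We prove the same cube-root law, with an explicit constant, along the whole Candès–Sur threshold for models without intercept. We also find the limit distribution of the rotation caused by a deletion, and the profile of the instability in a window of width $m^{2/3}$ on the separable side.

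## 1 Introduction

A conclusion drawn from a fitted classifier is hard to trust if it depends on a single training example. Algorithmic stability makes this concern quantitative. It originates in work on the leave-one-out estimate by Rogers, Devroye and Wagner [1, 2]. Bousquet and Elisseeff [3] developed it into a general theory in which the benchmark for a stable algorithm is the rate $O(1/m)$.

Arsov, Pavlovski and Kocarev [4] bound the hypothesis stability of unregularized logistic regression by a multiple of $1/(m\lambda_1)$, where $\lambda_1$ is the smallest eigenvalue of the Hessian. They conclude that the algorithm is unstable because $\lambda_1$ can be small. An upper bound leaves open how unstable it really is. Their experiment suggests where to look: it has Gaussian inputs, radial labels and $m=2d$, so the sample is linearly separable with probability exactly one half [5].

Candès and Sur [6] located the separability threshold when the labels carry a linear signal. The fitted classifier is well understood when $d/m$ stays strictly on either side of it [7, 8]. Leave-one-out analyses with $d$ proportional to $m$ [7, 9, 10, 11] bound the effect of a deletion by $m^{-1/2+o(1)}$. They need a curvature condition, such as strong convexity or a ratio bounded away from the threshold. Large deletion effects for logistic regression have been observed numerically [12]. To our knowledge, the rate at the threshold has not been determined. Our contributions are the following:

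1. We prove that the hypothesis stability at the threshold is asymptotic to an explicit constant times $m^{-1/3}$, for predicted labels and for predicted probabilities. No upper bound valid for these data can be smaller.
2. We find the limit law of the rotation of the classifier, and its dependence on the distance from the threshold.

The exponent has a simple explanation. A deletion releases an amount of energy of order one. At the threshold the quadratic resistance to a rotation vanishes to leading order. A rotation by $\vartheta$ then moves about $m\vartheta$ examples across the margin, each at cost $\vartheta^2$, so $m\vartheta^3$ has order one.

Several ideas come from earlier work. Aldous and Percus [13] predicted a cubic cost for near-optimal solutions of other random optimization problems. The relation between a multiplier and a leave-one-out margin is familiar from the cavity method [14]. Our main tool is the Kac–Rice method, applied to empirical risks at exponential precision in [15, 16]; see also the coarea argument in [11]. We need a version that loses only a polynomial factor, and we include its proof.

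Section 2 gives the notation. Section 3 describes the fitted margins, and Section 4 proves the cube-root law. Section 5 states the resulting lower bounds, and Section 6 concludes.

## 2 Prerequisites and notation

We use the following notation:

- $x^\pm=\max(\pm x,0)$, $\sigma(t)=1/(1+e^{-t})$ and $\varphi(t)=\log(1+e^{-t})$.
- $N,N'$ are standard Gaussians, independent of everything else, and $L=\log^2m$.
- $c,C>0$ are constants that may change from line to line.
- $x\prec y$ means $|x|\le m^{o(1)}y$ with a deterministic $o(1)$. We also write $x=O_\prec(y)$.
- A quantity is *negligible* if it is smaller than every power of $m$.

The training set $\mathcal D$ consists of $m$ i.i.d. examples $(x_j,y_j)\in\mathbb R^d\times\{\pm1\}$. The set $\mathcal D^{\backslash i}$ omits the $i$-th one.

**Definition 2.1 (Hypothesis stability).** For the classification loss $\ell$ and a fresh example $z$,
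$$\beta_h(m)=\mathbf E\,\big|\ell(f_{\mathcal D},z)-\ell(f_{\mathcal D^{\backslash 1}},z)\big|.$$

**Definition 2.2 (Gaussian data).** We assume that $yx=(V,g)$, where $g\sim\mathcal N(0,I_{d-1})$ is independent of the scalar $V$. The law of $V$ is fixed, $|V|$ has the law of $|N|$, and $0<\mathbb P(V>0)<1$.

Up to a rotation, this covers standard Gaussian inputs with logistic, probit or any other noisy labels that depend on one linear form. The function $h(s)=\mathbf E[((sV+N)^-)^2]$ is smooth and coercive, and $h''>0$. Let $s_*$ be its minimizer, and put
$$h_*=h(s_*),\qquad Y_*=s_*V+N,\qquad F=\sqrt{2/\pi}\times(\text{density of }Y_*\text{ at }0).$$
The separability threshold is $d=h_*m$ (see [6] for logistic labels). Throughout, we assume that for some $\tau\ge0$ and $0<\varepsilon\le1/6$,
$$\frac{d-h_*m}{m^{2/3}}\to\tau,\qquad d-h_*m\ge-\nu,\quad\text{where }\nu=m^{2/3-\varepsilon}.\tag{1}$$

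**Example 2.1 (The Hastie data).** In [4], $x$ is standard Gaussian and $y$ records whether $\|x\|$ exceeds its median. The direction of $x$ is uniform and independent of $\|x\|$, so $yx$ is standard Gaussian. Hence $s_*=0$, $h_*=1/2$ and $F=1/\pi$.

Let $A=[V\ G]$ be the matrix with rows $a_j=y_jx_j=(V_j,g_j)$. Thus $V$ also denotes its first column.

**Definition 2.3 (Logistic regression).** Let $\theta_\lambda$ minimize $\sum_j\varphi(a_j\cdot\theta)+\lambda\|\theta\|^2/2$. The predicted probability is $f_{\mathcal D}(x)=\lim_{\lambda\downarrow0}\sigma(\theta_\lambda\cdot x)$. The predicted label is obtained by thresholding it at $1/2$.

Almost surely, one of two cases holds. If the data *overlap*, then $\theta_\lambda$ tends to the unique maximum likelihood estimate [17]. If they are strictly *separable*, its norm diverges and its direction tends to the maximum-margin direction [18].

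We discard the negligible event that $V_2,\dots,V_m$ have the same sign. Write $\theta_\lambda=\rho(s,v)$ with $\rho>0$ and $\|v\|=1$. With $p=d-2$, define
$$Z=sV+Gv,\quad \alpha_j=\sigma(-\rho Z_j),\quad R=\sqrt p/\|\alpha\|,\quad b=R\alpha,\quad U=Gv-b.$$
Stationarity says that
$$A^Tb=\mu\,(s,v),\qquad \mu=\rho R\lambda.\tag{2}$$
The quantities $s,v,Z,b,U,\mu$ converge as $\lambda\downarrow0$. Unless stated otherwise, these letters denote the limits.

- For overlapping data, $\rho$ and $R$ converge too, and $\mu=0$. Set $\kappa=0$.
- For separable data, set $\kappa=\min_jZ_j>0$. Every limit point of $b$ satisfies the first equation in (2) and is supported on $\{j:Z_j=\kappa\}$. Those rows are almost surely linearly independent, so the limit is unique. With $B=\sum_jb_j$, we have $\mu(1+s^2)=\kappa B$.

Finally, put $X=Z-\kappa$ and $Y=X-b=sV+U-\kappa$. The pairs $(X_j,b_j)$ lie on a nonincreasing curve $\Gamma$. For overlapping data it is $b=R\sigma(-\rho x)$. For separable data it is $\{x\ge0,\ b\ge0,\ xb=0\}$, so that $X=Y^+$ and $b=Y^-$.

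Primes refer to $\mathcal D^{\backslash1}$, with $b'_1=\alpha'_1=0$ and $Z'_1=a_1\cdot(s',v')$. Let $\vartheta$ be the angle between $v$ and $v'$, and let $\psi\in[0,\pi/2]$ be the angle between $b$ and $b'$. Since $b_1'=0$, we have $\sin\psi\ge b_1/\sqrt p$.

## 3 The fitted margins of logistic regression

In this section, we show that $U$ behaves like a Gaussian vector, and use this to describe a single fit.

### 3.1 Comparison with Gaussian vectors

**Lemma 3.1 (A Kac–Rice bound).** Let $\mathcal L$ be smooth and convex on $\mathbb R^n$, let $\lambda\ge0$, and let $G$ be an $n\times(p+1)$ standard Gaussian matrix. Let $\mathcal O$ be the event that $\mathcal L(G\theta)+\lambda\|\theta\|^2/2$ has a minimizer $\theta=\rho v$, with $\rho>0$ and $\|v\|=1$, at which the Hessian is positive definite and $\alpha=-\nabla\mathcal L(G\theta)\ne0$.

Put $z=Gv$, $R=\sqrt p/\|\alpha\|$, $b=R\alpha$, $U=z-b$ and $\mu=\rho R\lambda$. Let $H$ be the restriction of $G$ to $v^\perp$, written in a uniformly random orthonormal basis. With $\Pi$ the projection onto $b^\perp$ and $M=\nabla^2\mathcal L(\rho z)$, put
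$$\Sigma=\rho R\;\Pi\Big(M-\frac{Mzz^TM}{z^TMz+\lambda}\Big)\Pi\succeq0 .$$
Then $z,\rho,b,\mu,\Sigma$ are deterministic functions of $U$, and the following hold with an absolute constant $C$.

(a) On $\mathcal O$, the density of $U$ is at most $C\sqrt p\,\chi(u)\,\mathsf n(u)$. Here $\mathsf n$ is the standard Gaussian density, and
$$\chi=\mathbb P\Big[\mathrm{Poisson}(\mu)+\sum_i\mathrm{Bernoulli}\big(\tfrac{\xi_i}{1+\xi_i}\big)=p\Big],$$
where the summands are independent and $\xi_i$ are the eigenvalues of $\Sigma$.

(b) For $0\le\Phi\le1$, we have $\mathbf E[\Phi(U,H);\mathcal O]\le Cp^{3/2}\big(\mathbf E\,\Phi(U^\circ,\Pi H^\circ)\big)^{1/2}$. Here $U^\circ,H^\circ$ are independent standard Gaussian arrays and $\Pi=\Pi(U^\circ)$. The integrand is zero where $\Pi$ is undefined.

(c) If $\lambda=0$, then $\mathbf E[\operatorname{tr}(H^T\Sigma H)^{-1};\mathcal O]\le C\sqrt p$.

**Proof.** Let $\Omega$ be the open set of $z$ for which $\rho\mapsto\mathcal L(\rho z)+\lambda\rho^2/2$ has a nondegenerate minimum at some $\rho>0$ with $\nabla\mathcal L(\rho z)\ne0$. On $\Omega$, the quantities $\rho,\alpha,b,\mu,\Sigma$ and $u=z-b$ are smooth functions of $z$. They satisfy $\alpha\cdot z=\lambda\rho$, so $b\cdot z=\mu$.

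Differentiating $\alpha\cdot z=\lambda\rho$ gives $d\rho=(\alpha-\rho Mz)\cdot dz/(z^TMz+\lambda)$. Also $db=R\,\Pi\,d\alpha$. Hence the derivative of $b$ has range in $b^\perp$ and equals $-\Sigma$ on $b^\perp$. The Jacobian of $z\mapsto u$ is therefore $\det(I+\Sigma)$.

This map is injective. Suppose $z-b=\tilde z-\tilde b$, labelled so that the minimum value for $\tilde z$ is at most that for $z$. Convexity gives
$$0\ge-\alpha\cdot(\tilde\rho\tilde z-\rho z)+\lambda\rho(\tilde\rho-\rho)=-\tilde\rho\,\alpha\cdot(\tilde z-z).$$
Thus $b\cdot(\tilde b-b)\ge0$. Since $\|b\|=\|\tilde b\|$, it follows that $b=\tilde b$ and $z=\tilde z$.

On $\mathcal O$, the vector $v$ is a zero of the tangent field $(I-vv^T)G^Tb(Gv)$ on the sphere $S^p$. The derivative there is $-(H^T\Sigma H+\mu I)$. This is $-\rho R$ times a Schur complement of the Hessian, so the zero is nondegenerate. For fixed $v$ and given $Gv=z$, the field has law $\mathcal N(0,pI_p)$. Conditioning it to vanish gives $H$ the law of $\Pi H^\circ$. The Kac–Rice upper bound is therefore, for $\Phi\ge0$,
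$$\mathbf E[\Phi;\mathcal O]\le\frac{|S^p|}{(2\pi p)^{p/2}}\int_\Omega\mathsf n(z)\,\mathbf E[\Phi(u,\Pi H^\circ)\,\mathcal J]\,dz,\qquad \mathcal J=\det(H^{\circ T}\Sigma H^\circ+\mu I).$$
For continuous compactly supported $\Phi$, this follows by applying the area formula to the set where the field has norm at most $t$, and letting $t\downarrow0$ with Fatou's lemma. Regularity of measures extends it to all $\Phi\geq 0$.

We have $\mathsf n(z)=\mathsf n(u)e^{p/2-\mu}$. Stirling's formula gives $|S^p|(2\pi p)^{-p/2}e^{p/2}p!\le C\sqrt p$. Changing variables,
$$\mathbf E[\Phi;\mathcal O]\le C\sqrt p\int_{u(\Omega)}\mathsf n(u)\,\frac{\mathbf E[\Phi\,\mathcal J]}{p!\,e^\mu\det(I+\Sigma)}\,du.\tag{3}$$

By Cauchy–Binet, $\mathcal J$ is a nonnegative combination of squared Gaussian minors. The square of a $k\times k$ minor has mean $k!$ and $L^2$ norm $k!\sqrt{(k+1)(k+2)/2}$. Writing $e_k$ for the elementary symmetric functions of the eigenvalues, we get
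$$\mathbf E\mathcal J=p!\sum_{k\le p}\frac{\mu^{p-k}}{(p-k)!}e_k(\Sigma)=p!\,e^\mu\det(I+\Sigma)\,\chi,\qquad \|\mathcal J\|_{L^2}\le(p+1)\mathbf E\mathcal J.$$
This proves (a), and (b) follows by Cauchy–Schwarz. For (c), the product $\Phi\mathcal J$ is at most $e_{p-1}(H^{\circ T}\Sigma H^\circ)$, whose mean is $p!\,e_{p-1}(\Sigma)\le p!\det(I+\Sigma)$. ∎

Call an array $(V_j,U_j,W_j)_{j\le m}$ *typical* if its entries are bounded by $L$ and
$$\big|\#\{j:(V_j,U_j,W_j)\in Q\}-mP(Q)\big|\le L^2+L\sqrt{mP(Q)}$$
for every set $Q$ defined by at most six polynomial inequalities of degree at most two. Here $P$ is the law of $(V,N,N')$. Typical pairs $(V,U)$ are defined in the same way.

For i.i.d. samples, the relative Vapnik–Chervonenkis inequalities [19, Theorem 5.1] bound the probability of being atypical by $m^Ce^{-L^2/4}$. Typicality is a closed condition, as one sees by slightly enlarging and shrinking $Q$. Since it holds for all $Q$ at once, we may use sets that depend on the fit. We estimate sums by integrating it over level sets.

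**Lemma 3.2 (The deletion equation).** Outside an event of negligible probability, $(V,U)$ and $(V_j,U'_j)_{j\ge2}$ are typical. Moreover, if $b_1>0$, there are a vector $W$ and a number $|\omega|\le L$ such that $(V,U,W)$ is typical and
$$Gv'-\cos\vartheta\;Gv-k_0(b'-\cos\psi\;b)=\sin\vartheta\Big(W-\frac{\omega b}{\sqrt p}\Big),\qquad k_0=\sqrt{\frac{p-1}p}\,\frac{\sin\vartheta}{\sin\psi}.\tag{4}$$

**Proof.** Fix $\lambda>0$ and condition on $V$. Apply Lemma 3.1 to
$$\mathcal L(t)=\min_{s_1}\Big[\sum_j\varphi(s_1V_j+t_j)+\lambda s_1^2/2\Big].\tag{5}$$
Part (a) gives the assertion for $U$. The same argument applies to $U'$.

Given $z=Gv$, the component of $\theta'_\lambda$ along $v^\perp$ minimizes $\mathcal L'(Hx)+\lambda\|x\|^2/2$, where
$$\mathcal L'(t)=\min_{s_1,s_2}\Big[\sum_{j\ge2}\varphi(s_1V_j+s_2z_j+t_j)+\lambda(s_1^2+s_2^2)/2\Big],\qquad t\in b^\perp.$$
If $H$ is replaced by $\Pi H^\circ$, this is another instance of Lemma 3.1, on the space $b^\perp$ and with $p-1$ in place of $p$. Its vector "$U$" is the left side of (4) divided by $\sin\vartheta$.

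Define $W$ by adding $\omega b/\sqrt p$ to this vector, with $\omega$ an independent standard Gaussian. Apply part (b) to the first problem and part (a) to the second. The probability that $\sin\vartheta>0$ and $(V,U,W)$ is atypical is then at most $Cp^{3/2}(C\sqrt p\,m^Ce^{-L^2/4})^{1/2}$.

These bounds do not depend on $\lambda$. Closedness and Fatou's lemma transfer them to the limit, on the event $\{b_1>0,\ \sin\vartheta>0\}$ in the case of $W$. If $\sin\vartheta=0$, both sides of (4) vanish, and we take $W$ to be an independent Gaussian vector. ∎

### 3.2 Separable and overlapping samples

Let $\hat h(s,\kappa)=m^{-1}\sum_j((sV_j+U_j-\kappa)^-)^2$, and let $h(s,\kappa)$ be its population version. For typical $(V,U)$, both $\hat h-h$ and its gradient are $O_\prec(m^{-1/2})$ on compact sets.

**Lemma 3.3 (Separable samples).** Suppose that the data are separable and $(V,U)$ is typical. Then $(s,\kappa)$ lies within $O_\prec(m^{-1/2})$ of a smooth function of $d/m$ whose value at $h_*$ is $(s_*,0)$. Furthermore,
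$$B=m\,\mathbf EY_*^-\,(1+O(m^{-c})),\qquad \mu=\frac{d-h_*m}{2(1+s_*^2)}+O_\prec(\sqrt m).$$

**Proof.** Since $b=Y^-$, we have $B=\frac m2\partial_\kappa\hat h$ and $V\cdot b=-\frac m2\partial_s\hat h$. The relations $\|b\|^2=p$ and (2) become
$$\hat h=p/m,\qquad(1+s^2)\,\partial_s\hat h+s\kappa\,\partial_\kappa\hat h=0.$$
On $\{\kappa\ge0\}$, the function $h$ has its unique minimum $h_*$ at $(s_*,0)$. As $\hat h$ is convex, the first equation forces $(s,\kappa)\to(s_*,0)$.

At that point the population system has an invertible Jacobian, because $\partial_sh=0$, $\partial_\kappa h=2\mathbf EY_*^->0$ and $\partial_s^2h>0$. The inverse function theorem gives the first assertion. It also gives $2\kappa\,\mathbf EY_*^-=d/m-h_*+O_\prec(m^{-1/2})$. Now use $\mu(1+s^2)=\kappa B$. ∎

For overlapping data, put $\iota=L/\rho+1/m$ and $J=\{j:b_j>R-1\}$. For separable data, put $\iota=0$ and $J=\emptyset$.

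**Lemma 3.4 (Overlapping samples).** Suppose that the data overlap and $(V,U)$ is typical. For large $m$, this is possible only if $\tau=0$, and the following hold.

(a) $c\sqrt{\log m}\le R\le CL$, and $|J|\prec1+m/\rho\prec\nu$. Also $|s-s_*|\prec\nu/m$.

(b) At most $m^{1-c}$ indices have $X_j<0$. For each choice of sign, at least $cm$ indices have $b_j\in[1,R/4]$, $\rho X_j\in[1,L]$ and $\pm V_j>c$.

(c) Let $(x,b)\in\Gamma$ and $y=x-b$. If $x\ge\iota$, then $b$ is negligible. If $x\le-\iota$, then $R-b$ is negligible. If $b\le R-\frac12$, then
$$|x-y^+|=|b-y^-|\le\iota.\tag{6}$$

(d) If $\rho\le m^{0.95}$, then $S=\sum_jX_j^-$ satisfies $m\prec\rho S$ and $S=m\Psi(R)(1+O(m^{-c}))$, where $\Psi(r)=\mathbf E(Y_*+r)^-$.

**Proof.** Let $Y^0=s_*V+U$. Since $A^Tb=0$, we have $b\cdot Y^0=-p$. As $b\ge0$,
$$\|b-(Y^0)^-\|^2\le\|(Y^0)^-\|^2-p=h_*m-d+O_\prec(\sqrt m).\tag{7}$$
This excludes $\tau>0$, and shows that the left side is $O_\prec(\nu)$.

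We first locate $s$ roughly. Let $t=\min(|s-s_*|,1)$, and suppose $s>s_*$; the other case is symmetric. Choose $c_0\le1$ with $\mathbb P(\pm V>c_0)>0$ for both signs. Consider
$$Q_\pm=\{j:\ \pm V_j>c_0,\ \ c_0t/2\le\mp(Y_j^0+1)\le c_0t\}.$$
On $Q_+$ we have $Y_j\ge-1$, and on $Q_-$ we have $Y_j\le-1$. Since $b_j$ is a nonincreasing function of $Y_j$, it is no larger on $Q_+$ than on $Q_-$. Yet $(Y_j^0)^-$ is larger on $Q_+$ by at least $c_0t$. If $t\ge m^{-1/2}$, both sets have at least $cmt$ elements, so (7) gives $mt^3\prec\nu$. Therefore $\|Y-Y^0\|_\infty\le m^{-c}$.

The tail $T(r)=\mathbb P(Y_*\le-r)$ lies between $ce^{-Cr^2}$ and $Ce^{-cr^2}$ for $r\geq0$. Shifting $N$ by $t$ has likelihood ratio $e^{tN-t^2/2}$. Truncating at $|N|\le C\sqrt{\log m}$, we obtain, uniformly in $r\ge0$,
$$1+mT(r-4)\prec1+mT(r),\qquad\Psi(r+t)=\Psi(r)(1+O_\prec(|t|))+O(1/m)\quad(|t|\le1/L).\tag{8}$$

Since $X\cdot b=0$, some $X_j\le0$. Then $Y_j\le-R/2$, so $R\le CL$.

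If $Y_j^0\le-R-2$, then $X_j\le-1$ and $|b_j-(Y^0_j)^-|\ge2$. Comparing the fitted loss with the loss at zero gives $S\le m/\rho$. Hence (7), (8) and typicality give
$$\#\{j:Y_j^0<-R+2\}\prec1+\#\{j:Y_j^0\le-R-2\}\prec\min(\nu,\,1+m/\rho).\tag{9}$$
In particular $R^2\ge c\log m$. Indices in $J$ have $X_j<0$ and $Y_j<-R+1$, so (9) also bounds $|J|$.

If $X_j<0$, then $Y_j\le-R/2$, which proves the first part of (b). Only $16p/R^2=o(m)$ indices have $b_j>R/4$. Every other index with $Y_j\in[-2,-1]$ has $\rho X_j\ge\log3$, hence $b_j\ge1$, and hence $\rho X_j\le\log R$. This proves the rest of (b).

Part (c) follows from the equation of $\Gamma$ and the identity $x-y^+=b-y^-=\min(x,b)$.

By (b) and $X\cdot b=0$, we have $S\ge cm/(\rho R)$. The difference $X_j^--(Y_j+R)^-$ equals $\min(X_j^-,R-b_j)$. It is at most $\iota$, and it vanishes unless $X_j<0$. So, if $\rho\le m$,
$$S=(1+O(m^{-c}))\sum_j(Y_j+R)^-.$$
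By (9), the sum is $O_\prec(\nu)$, which gives $m/\rho\prec\nu$. By (8) and typicality, the sum also equals $m\Psi(R)(1+O(m^{-c}))+O_\prec(1+\sqrt{m\Psi(R)})$, where we used $\Psi(R)\ge T(R+1)$. If $\rho\le m^{0.95}$, then $m^{0.05}\prec S$, and (d) follows.

Finally, (6) gives $\|b-Y^-\|_1\prec1+m/\rho$. Together with $V\cdot b=0$, this yields $h'(s)\prec\nu/m$, and so $|s-s_*|\prec\nu/m$. ∎

Call a fit *degenerate* if the data overlap and $\rho>m^{0.95}$, or if they are separable and $\kappa<m^{-0.95}$.

**Lemma 3.5 (Degenerate fits are rare).** The fit is degenerate with probability $O(m^{-0.37})$.

**Proof.** In this proof, write $\bar Y=sV+U$ and $D_j=\rho R\varphi''(\rho Z_j)=\rho b_j(1-\alpha_j)$. Suppose the limiting fit is typical and degenerate. We claim that for all small $\lambda>0$ the penalized fit satisfies $|s-s_*|\le1$, that all entries of $V,b,\bar Y$ are bounded by $m^{0.001}$, and that
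$$\mu+|V\cdot b|+\|b-\bar Y^-\|_1+\sum_j\Big|\frac{D_j}{1+D_j}-\mathbf 1\{\bar Y_j<0\}\Big|\le m^{0.051}.\tag{10}$$
The preceding lemmas and (2) give the bounds on $s$ and on the entries. They also show that the first three terms have limits $O_\prec(m^{0.05})$. In the last sum, discard $J$ and the indices with $|\bar Y_j|\le2Lm^{-0.95}$. There are $O_\prec(m^{0.05})$ of them.

For separable data, each remaining $D_j$ tends to $\infty$ or $0$ according as $\bar Y_j$ is negative or positive. For overlapping data, $D_j\le\rho Re^{-\rho\bar Y_j}$ is negligible if $\bar Y_j>0$. If $\bar Y_j<0$, then $1/D_j\prec m^{-0.95}/|\bar Y_j|$ by (6). The sum of $1/|\bar Y_j|$ over the remaining indices is $O_\prec(m)$. This proves the claim.

By Fatou's lemma, it suffices to bound the probability of the claimed properties uniformly in $\lambda$. Apply Lemma 3.1(a) to (5). The matrix $\Sigma$ differs from $\operatorname{diag}(D_j)$ by a matrix of rank at most four, so their eigenvalue counting functions differ by at most four. Under (10), the sum defining $\chi$ thus has mean $\#\{\bar Y_j<0\}+O(m^{0.051})$ and variance $O(m^{0.051})$. By Bernstein's inequality, $\chi$ is negligible unless this count is within $m^{0.06}$ of $p$.

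Up to a negligible term, the probability is therefore at most $C\sqrt p$ times the probability that an *i.i.d.* sample $(V_j,U_j)$ admits some $s$ with $|s-s_*|\le1$ and
$$\Big\|\sum_j\big(\mathbf 1\{\bar Y_j<0\},\ (\bar Y_j^-)^2,\ V_j\bar Y_j^-\big)-(p,p,0)\Big\|_\infty\le m^{0.06}.$$
For a typical sample, the third coordinate forces $|s-s_*|\prec m^{-1/2}$. Changing $s$ by $m^{-0.94}$ changes the sum by $O_\prec(m^{0.06})$. It is thus enough to consider $O_\prec(m^{0.44})$ fixed values of $s$.

Esseen's inequality [20] bounds the probability that a random vector $\mathbf S\in\mathbb R^3$ lies in a given ball of radius $t$ by $Ct^3\int_{\|w\|\le1/t}|\mathbf Ee^{iw\cdot\mathbf S}|\,dw$. Our summands have bounded third moments and a positive definite covariance, uniformly in $s$. So the integrand is at most $e^{-cm\|w\|^2}$, and each value of $s$ contributes $O_\prec(m^{0.18-1.5})$. The total is $O_\prec(m^{0.5+0.44-1.32})=O_\prec(m^{-0.38})$. ∎

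## 4 Hypothesis stability of logistic regression at the threshold

In this section, we compare the two fits and prove the main result.

**Theorem 4.1 (Cube-root law).** Assume Definition 2.2 and (1). Let $\Xi\ge0$ be the unique solution of
$$\frac F3\,\Xi^3+\frac{\tau}{2(1+s_*^2)}\,\Xi^2=(Y_*^-)^2 .$$
Then $m^{1/3}\vartheta$ converges in distribution to $\Xi$, and
$$\lim m^{1/3}\beta_h(m)=\lim m^{1/3}\,\mathbf E\big|f_{\mathcal D}(x)-f_{\mathcal D^{\backslash1}}(x)\big|=F\,\mathbf E\,\Xi .$$

**Proof.** We work on the event $\mathcal G$ on which:

- the conclusions of Lemma 3.2 hold, and neither fit is degenerate;
- $\|A\|\le3\sqrt m$ and $|g_1\cdot v'|\le L$;
- if $\mathcal D$ overlaps, then $\operatorname{tr}(H^T\Sigma H)^{-1}\le m$ for the problem (5) with $\lambda=0$.

Since $g_1\cdot v'$ is standard Gaussian, Lemmas 3.1(c), 3.2 and 3.5 give $\mathbb P(\mathcal G^c)=O(m^{-0.37})$. On $\mathcal G$, all entries of $Z,Z',b,b'$ are $O_\prec(1)$.

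On $\mathcal G$, the two samples are both separable or both overlapping. Otherwise $\mathcal D$ overlaps, $\mathcal D^{\backslash1}$ is separable, and $0=Z'\cdot b\ge\kappa'\sum_{j\ge2}b_j+Z_1'b_1$. Since $\sum_j b_j\ge p/\|b\|_\infty$, this gives $\kappa'\prec1/m$, which is degenerate. Lemmas 3.3 and 3.4 now give
$$|s-s'|+|\kappa-\kappa'|+\iota+|J|/m\prec\nu/m.\tag{11}$$

*Step 1: an energy identity.* We choose $\gamma,\gamma'=1+O(m^{-c})$ so that $\tilde X=\gamma(Z'-\kappa')$ and $\tilde b=\gamma'b'$ satisfy $(\tilde X_j,\tilde b_j)\in\Gamma$ for $j\ge2$. Write $\Delta X=\tilde X-X$ and $\Delta b=\tilde b-b$. Define
$$\mathcal E=\sum_{j\ge2}|\Delta X_j|\,|\Delta b_j|,\qquad\mathcal M=\Delta X\cdot\Delta b.$$
Since $\Gamma$ is nonincreasing and $\tilde b_1=0$, any such choice gives
$$\mathcal E+\mathcal M=b_1(X_1-\tilde X_1)\prec1.\tag{12}$$

For separable samples, let $w=(s,v)$, $\gamma=\|w\|/\|w'\|$ and $\gamma'=B/B'$. Lemma 3.3 gives $\gamma=1+O_\prec(m^{-1/2})$ and $\gamma'=1+O(m^{-c})$. The entries of $\Delta b$ sum to zero, so (2) gives
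$$\mathcal M=\tfrac12\big(\mu+\gamma'\mu'/\gamma\big)\|\gamma w'-w\|^2,\qquad\|\gamma w'-w\|=2\sin(\vartheta/2)+O_\prec(m^{-1/2}).\tag{13}$$

For overlapping samples, let $\gamma=\rho'/\rho$ and $\gamma'=R/R'$. Then $\mathcal M=0$ by (2). We must show that both factors are close to one.

Put $t=\rho Z$ and $t'=\rho'Z'$. The identity $(t'-t)\cdot(\alpha'-\alpha)=0$ and the Lipschitz property of $\sigma$ give
$$\|\alpha'-\alpha\|^2\le1+\alpha_1(t_1-t_1')\prec m^{0.95}.\tag{14}$$
As $\|\alpha\|^2=p/R^2$, this proves $R'-R=O(m^{-c})$.

By optimality, the two minimum losses differ by at most $\varphi(t_1')\prec m^{0.95}$. Now $\varphi(t_j)=t_j^--\log\max(\alpha_j,1-\alpha_j)$, and the last term is 2-Lipschitz in $\alpha_j$. Hence (14) gives $|\rho S-\rho'S'|\prec m^{0.975}$. Lemma 3.4(d) and (8) give $m\prec\rho S$ and $S'/S=1+O(m^{-c})$. Thus $\gamma=1+O(m^{-c})$.

*Step 2: idle examples.* Call example 1 *idle* if the samples are separable and $b_1=0$, or if they overlap and $b_1\le m^{-12}$. We claim that then
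$$\vartheta\le1/m,\qquad\tilde X_1\ge-o(1).\tag{15}$$
In the separable case the fit does not change, so this is clear.

In the overlapping case, consider the Hessian $\mathbf H$ of the summed loss. Let $\mathbf H_0$ be its block on the plane spanned by $(1,0)$ and $(0,v)$. The matrix $A$ maps a unit vector of this plane to $c_1V+c_2X$ with $|c_1|+|c_2|\ge c$. Choose an index from Lemma 3.4(b) at which the two terms have the same sign. This gives $\mathbf H_0\succeq c/(R\rho^2)\succeq m^{-2}$.

The Schur complement of $\mathbf H_0$ is $H^T\Sigma H/(\rho R)\succeq m^{-2}$, and $\|\mathbf H\|\le3m$. Block inversion gives $\mathbf H\succeq m^{-9}$.

After the deletion, the gradient at the old fit has norm at most $3m^{-11.5}$. Since $\varphi''(t+u)\ge e^{-|u|}\varphi''(t)$, the new Hessian is at least $m^{-9}/4$ on the ball of radius $1/m$ around that fit. So the minimizer moves by at most $12m^{-2.5}$, which proves (15).

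In Steps 3–5, example 1 is not idle. Put
$$k=\gamma k_0/\gamma',\quad\delta=\gamma\sin\vartheta,\quad1+r=\gamma\cos\vartheta,\quad1+u=\gamma'\cos\psi.$$
Equations (4) and (11) give
$$\tilde X-k\tilde b=(1+r)X-k(1+u)b+\delta W+e,\qquad|e_j|\le C\vartheta^2(1+|V_j|)+O_\prec(\nu/m).\tag{16}$$
For overlapping samples, $\sin\psi\ge b_1/\sqrt p$ gives $k\le m^{13}$. Negligible quantities therefore remain negligible after multiplication by $k$.

*Step 3: $\vartheta\le m^{-c}$.* For separable samples this follows from (12) and (13), because $\kappa\geq m^{-0.95}$ gives $\mu\ge cm^{0.05}$.

For overlapping samples, suppose $\vartheta\ge m^{-1/4}$. We count the indices $j\ge2$ with $\tilde X_j<\iota$. They have $Y'_j<2\iota$, so there are at most $\#\{Y_j<0\}+O_\prec(\nu)$ of them. By (14), all but $O_\prec(m^{0.97})$ of the indices with $Y_j<-m^{-0.01}$ have $\tilde b_j\ge1/m$, and so are counted.

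Choose a large constant $K$ and then a large constant $K'$. Consider the indices with
$$|V_j|\le1,\qquad K\vartheta\le Y_j\le2K\vartheta,\qquad W_j\le-K'.$$
The right side of (16) is negative at these indices. This is due to $\delta W_j$ if $\vartheta\le3\pi/4$, and to $(1+r)X_j$ otherwise. So they are counted too. There are at least $cm\vartheta$ of them, whence $m\vartheta\prec m^{0.99}$.

*Step 4: if $\vartheta\ge\vartheta_0:=m^{-1/3-\varepsilon/2}$, then $k=1+O(m^{-c})$.* We count the negative entries of (16) in two ways. Put $\eta=\vartheta^2+\nu/m$, so that $\eta\le m^{-c}\vartheta$.

Consider the left side for $j\ge2$. For separable samples, it has the sign of $Y_j'$. For overlapping samples, Lemma 3.4(c) shows that it is positive if $Y_j'>2\iota$ and negative if $Y_j'<-4\iota/k$. By (11) and the typicality of both fits, the count is
$$\#\{Y_j<0\}+O_\prec\big(m\eta(1+1/k)\big).$$

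On the right side, discard $J$ and the indices with $|Y_j|\le\iota$. By (6), the remaining entries are
$$\begin{cases}(1+r)Y_j+\delta W_j+O_\prec(\eta),&Y_j>0,\\ k(1+u)Y_j+\delta W_j+O_\prec((1+k)\eta),&Y_j<0.\end{cases}$$
The vector $(1+r,\delta)$ has length $\gamma$ and angle $\vartheta$. The vector $(k(1+u),\delta)$ has length comparable to $k$ and angle $\psi(1+O(1/p))$.

Let $\mathsf Y=sV+N-\kappa$, with $s,\kappa$ held fixed. Let $q_\pm(t)$ be the probability that $\pm\mathsf Y>0$ and that $\mathsf Y\cos t+N'\sin t$ has the opposite sign. The density of $\mathsf Y$ is positive and Lipschitz. Hence $q_\pm(t)$ is comparable to $t$ on $[0,\pi/2]$, and
$$q_\pm(t)=\tfrac F2\,t\,(1+O(t+m^{-c})).\tag{17}$$
Every unit linear combination of $\mathsf Y$ and $N'$ has a bounded density. By typicality, the second count is therefore
$$\#\{Y_j<0\}+m\big(q_+(\vartheta)-q_-(\psi)\big)+O_\prec\big(m\eta(1+1/k)\big).$$
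Since $1/k\le C\psi/\vartheta$, comparing the two counts gives $|q_+(\vartheta)-q_-(\psi)|\le m^{-c}(\vartheta+\psi)$. This first implies $\psi\le C\vartheta$. Then (17) gives $\psi=\vartheta(1+O(m^{-c}))$, and the claim follows from the formula for $k_0$.

*Step 5: evaluation of the energy.* Put $\bar\vartheta=\max(\vartheta,\vartheta_0)$. Suppose that $k$ lies between two positive constants. We show that
$$\mathcal E=o(1)\ \text{ if }\vartheta<\vartheta_0,\qquad\mathcal E=\big(\tfrac F3+o(1)\big)m\vartheta^3+o(1)\ \text{ if }\vartheta\ge\vartheta_0.\tag{18}$$
Here $\psi\le C\bar\vartheta$, both $r$ and $u$ are $O(m^{-c})$, and $\|e\|_\infty+\iota\le m^{-c}\bar\vartheta$. For $j\ge2$, the increments $\Delta X_j$ and $\Delta b_j$ have opposite signs. So (16) reads
$$|\Delta X_j|+k|\Delta b_j|=|\zeta_j|,\qquad\zeta_j=\delta W_j+rX_j-ku\,b_j+e_j.\tag{19}$$

First consider the indices with $|Y_j|\le L^2\bar\vartheta$. There are $O_\prec(m\bar\vartheta)$ of them, and each has $\zeta_j\prec\bar\vartheta$. They contribute $O_\prec(m\bar\vartheta^3)$, which is $o(1)$ if $\vartheta<\vartheta_0$.

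If $\vartheta\ge\vartheta_0$, Step 4 gives $\tilde X_j-\tilde b_j=Y_j+\vartheta W_j+O(m^{-c}\vartheta)$ at these indices. By (6), which is exact for separable samples,
$$|\Delta X_j||\Delta b_j|=\big(Y_j(Y_j+\vartheta W_j)\big)^-+O(m^{-c}\vartheta^2).$$
The main term vanishes at all other indices and is $O_\prec(\vartheta^2)$. Its positive level sets have probability $O(\vartheta)$. Moreover $\int(y(y+w))^-dy=|w|^3/6$ and $\mathbf E|N|^3=2\sqrt{2/\pi}$. By typicality, these indices contribute $(F/3+o(1))m\vartheta^3$.

It remains to show that the other indices contribute $o(1+m\bar\vartheta^3)$. If $Y_j>L^2\bar\vartheta$, then $|\zeta_j|\le X_j/2$, so both $b_j$ and $\tilde b_j$ are negligible. If $Y_j<-L^2\bar\vartheta$ and $j\notin J$, then $b_j\ge|Y_j|/2$ and $|\Delta b_j|\le\min(b_j,1)/2$. For separable samples this gives $X_j=\tilde X_j=0$, and we are done.

For overlapping samples, $|dx/db|=R/(\rho b(R-b))$ along $\Gamma$. An index of the last kind therefore contributes $O_\prec((\bar\vartheta^2+u^2)/(\rho b_j))$. The sum of $1/b_j$ over these indices is $O_\prec(m)$.

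Next let $j\in J$. If $|X_j|\le L^4(\bar\vartheta+|u|)$, its contribution is $O_\prec(\bar\vartheta^2+u^2)$ by (19). Otherwise $|\zeta_j|\le|X_j|/2$, both margins lie below $-\iota$, and $\Delta b_j$ is negligible. Since $|J|\prec m/\rho$, the total remaining contribution is
$$O_\prec\big((m/\rho)(\bar\vartheta^2+u^2)\big).\tag{20}$$

We bound $u$ using $X\cdot\Delta b=0$, which follows from (2). Let $I=\{j:|X_j|\le2\iota\}$. For $j\ge2$ outside $I$, either $|X_j|\le2|\Delta X_j|$ or $\Delta b_j$ is negligible. Hence $\sum_IX_j\Delta b_j\prec1+\mathcal E\prec1$.

Now $\Delta b=ub+\Pi\tilde b$ with $\|\Pi\tilde b\|\le C\sqrt m\,\bar\vartheta$. Lemma 3.4(b) gives $\sum_IX_jb_j\ge cm/\rho$. It follows that $u\prec\rho/m+\bar\vartheta$. Thus (20) is $O_\prec(\nu\bar\vartheta^2+\rho/m)=o(1+m\bar\vartheta^3)$, which proves (18).

*Step 6: the limit law.* Suppose example 1 is not idle and $\vartheta\ge\vartheta_0$. The first coordinate of (16) and Step 4 give $X_1-\tilde X_1=b_1+O(m^{-c})$. Combining (12), (13), (18) and Lemma 3.3, we get
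$$\Big(\frac F3+o(1)\Big)m\vartheta^3+\Big(\frac{\tau}{2(1+s_*^2)}+o(1)\Big)m^{2/3}\vartheta^2=b_1^2+o(1).\tag{21}$$
For overlapping samples we used $\mathcal M=0$ and $\tau=0$. By (15), equation (21) also holds if example 1 is idle.

We show that the remaining case, a non-idle example with $\vartheta<\vartheta_0$, has probability $o(1)$. By exchangeability and typicality, $Y_1$ converges in distribution to $Y_*$, and $\mathbb P(1\in J)\to0$. By (6), $b_1$ converges in distribution to $Y_*^-$. Since $a_1$ is independent of $v'$, the variable $\tilde X_1$ converges in distribution to $Y_*$.

A non-idle example has $Y_1\le\iota$, so the non-idle event has probability at most $\mathbb P(Y_*<0)+o(1)$. For fixed $K$, it contains both
$$\{-K\le\tilde X_1\le-1/K\}\quad\text{and}\quad\{1/K\le b_1\le K,\ 1\notin J\}.$$
The probability of each tends to $\mathbb P(-K\le Y_*\le-1/K)$. For large $K$, their intersection thus fills the non-idle event up to an arbitrarily small probability.

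On the intersection, $X_1=o(1)$, and the right side of (12) is at least $K^{-2}-o(1)$. Suppose that $\vartheta<\vartheta_0$ there. The first coordinate of (16) shows that $k(1+u)$ lies between positive constants. Then $\tan\psi\le C\delta$, so $k$ does too. Now (13) and (18) give $\mathcal E+\mathcal M=o(1)$, a contradiction.

Hence (21) holds with probability tending to one, and $m^{1/3}\vartheta$ converges in distribution to $\Xi$.

*Step 7: expectations.* In every case, $m\vartheta^3\le C(1+b_1^2)$ on $\mathcal G$. Exchangeability and $\|b\|^2=p$ give $\mathbf E[b_1^2;\mathcal G]\le p/m$. Uniform integrability then yields $m^{1/3}\mathbf E[\vartheta;\mathcal G]\to\mathbf E\,\Xi$.

At a fresh example, the two normalized margins are $sV+N$ and $s'V+N\cos\vartheta+N'\sin\vartheta$. By (11) and the computation behind (17), their signs differ with probability $F\vartheta(1+o(1))+O_\prec(\nu/m)$. Both $\nu/m$ and $\mathbb P(\mathcal G^c)$ are polynomially smaller than $m^{-1/3}$. This proves the formula for $\beta_h$.

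For separable samples, the predicted probability equals the indicator of the predicted label. For overlapping samples, the two differ in $L^1$ by $O(1/\rho)\prec\nu/m$, and likewise after the deletion. This proves the formula for predicted probabilities. ∎

## 5 Lower bounds on the stability of logistic regression

In this section, we state what Theorem 4.1 implies for any improvement of the bounds in [4].

**Corollary 5.1 (Stability on the Hastie data).** For the data of Example 2.1 with $m=2d\to\infty$,
$$\beta_h(m)\sim\frac{(3/4)^{1/3}\,\Gamma(5/6)}{\pi^{7/6}}\;m^{-1/3}=(0.2697\ldots)\,m^{-1/3},$$
where $\Gamma$ here is Euler's function. The same holds for the 1-Lipschitz loss $|f(x)-\mathbf 1\{y=1\}|$.

**Proof.** Here $\Xi=(3\pi)^{1/3}(N^-)^{2/3}$, and $\mathbf E(N^-)^{2/3}=2^{-2/3}\Gamma(5/6)/\sqrt\pi$. ∎

The bounded-input assumption of [4] does not avoid this example. Conditioning on $\|x\|\le2\sqrt d$ changes the law of the sample by an exponentially small amount. Rescaling into the unit ball then leaves the predictions unchanged.

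**Corollary 5.2 (Width of the unstable window).** If $\tau=0$ in (1), then
$$\beta_h(m)\sim(3F^2)^{1/3}\,\mathbf E[(Y_*^-)^{2/3}]\;m^{-1/3}.$$
The limit of $m^{1/3}\beta_h(m)$ is strictly decreasing in $\tau$. As $\tau\to\infty$, it is asymptotic to $F\,\mathbf EY_*^-\sqrt{2(1+s_*^2)/\tau}$.

**Proof.** These statements follow from the equation for $\Xi$ and dominated convergence. ∎

Separability sets in over a window of width $\sqrt m$ [6], whereas the instability persists over the wider scale $m^{2/3}$. The large-$\tau$ formula has order $(d-h_*m)^{-1/2}$, which formally matches the usual rate $m^{-1/2}$ away from the threshold.

## 6 Conclusion and future work

We determined the hypothesis stability of unregularized logistic regression for Gaussian data at the separability threshold. It has exact order $m^{-1/3}$, with an explicit constant and an explicit limit law for the rotation of the classifier. This establishes and quantifies the instability asserted in [4], on the distribution and at the ratio $m/d$ used there.

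On the overlapping side, our proof reaches a distance $m^{2/3-\varepsilon}$ from the threshold and does not describe the crossover beyond it. The proof also uses Gaussian rotation invariance, so the question of universality remains open. It would be useful to know how large an $L_2$ penalty must be to remove the peak, and how one-step approximations to a deletion behave inside the window.
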